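# Quadratizations of symmetric pseudo-Boolean functions: nearly tight bounds in terms of the degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadratization expresses a pseudo-Boolean function as the minimum of a quadratic polynomial over auxiliary binary variables. Boros, Crama and Rodríguez-Heck showed that about $2\sqrt n$ auxiliary variables suffice for every symmetric function of $n$ variables. We determine how far this bound can be improved, both in general and for functions of a given degree.

For real-valued symmetric functions of degree at most $d$, where $3\le d\le n$, the worst-case number of auxiliary variables is $\min\{d,\sqrt n\}$, up to factors polylogarithmic in $n$. Counting parameters gives only $\sqrt d$. We prove that $(x_1+\dots+x_n-\pi)^d$ requires $\Omega(\min\{d/\sqrt{\log d},\sqrt n\})$ auxiliary variables, and that $O(d\log^2 n)$ always suffice. With no restriction on the degree, the worst case is $\sqrt{2n}+O(\log n\log\log n)$. The asymptotic value $\sqrt{2n}$ is already reached when $d/\sqrt{n\log n}\to\infty$. All bounds concern exact quadratizations with real coefficients of unrestricted size.

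## Introduction

Minimizing a pseudo-Boolean function $f:\{0,1\}^n\to\mathbb R$ is often done by first reducing it to a quadratic function in more variables. We measure such a reduction by the number of variables it adds.

**Definition 1.** A *quadratization* of $f$ with $m$ *auxiliary variables* is a real polynomial $g(x,y)$ of degree at most two such that
$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for all }x\in\{0,1\}^n .$$

Write $X=\sum_{i=1}^n x_i$. The function $f$ is *symmetric* if it depends only on $X$. Its *degree* is the degree of its multilinear expression. The $k$-th elementary symmetric polynomial equals $\binom Xk$ on $\{0,1\}^n$. Hence the symmetric functions of degree at most $d$ are exactly the functions $r(X)$, where $r$ is a real polynomial of degree at most $d$.

**Definition 2.** Let $m(n,d)$ be the least $m$ such that every symmetric function of $n$ variables and of degree at most $d$ has a quadratization with at most $m$ auxiliary variables.

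Thus $m(n,n)$ is the worst case over all symmetric functions. We prove that, for $3\le d\le n$ and absolute constants $c,C>0$,
$$c\,\min\Big\{\frac{d}{\sqrt{\log d}},\sqrt n\Big\}\le m(n,d)\le C\,\min\{d\log^2 n,\sqrt n\}. \tag{1}$$
We also prove that $m(n,d)=(1+o(1))\sqrt{2n}$ whenever $d/\sqrt{n\log n}\to\infty$. So polynomials of degree slightly above $\sqrt n$ are asymptotically as hard to quadratize as arbitrary symmetric functions, although they have far fewer parameters.

Throughout, $\log$ is the binary logarithm, $\ln$ is the natural logarithm, and implied constants are absolute.

## Literature review

Every pseudo-Boolean function has a quadratization (Rosenberg 1975). For general functions, Anthony et al. (2017) showed that the worst case is $\Theta(2^{n/2})$ auxiliary variables, with a lower bound obtained by counting parameters. Anthony et al. (2016) deduced that $m(n,n)=\Omega(\sqrt n)$.

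Boros, Crama, and Rodríguez-Heck (2018) matched this order with a construction using $2\lceil\sqrt{n+1}\rceil$ variables. They also gave logarithmic constructions for positive monomials and exact $k$-out-of-$n$ functions. Their logarithmic lower bound applies to *$x$-symmetric* quadratizations, those that depend on $x$ only through $X$. The journal version (Boros, Crama, and Rodríguez-Heck 2020) removes this assumption.

For degree $d$, restricting to $d$ of the variables gives $m(n,d)\ge m(d,d)=\Omega(\sqrt d)$. This is also the order suggested by comparing the $d+1$ coefficients of $r$ with the roughly $m^2/2$ coefficients of a quadratic polynomial. We know of no earlier work that determines the dependence on the degree for symmetric functions.

Our lower bound connects this question with the Prouhet–Tarry–Escott problem on sets of integers with equal power sums. An equivalent subject is the order to which an integer polynomial with small coefficients can vanish at $1$ (Bombieri and Vaaler 1987; Borwein, Erdélyi, and Kós 1999). The estimate we need, Lemma 5, is not new: up to constants it follows from (Erdélyi 2014, Theorem 2.1). We include a short proof by discrete orthogonal polynomials, a method also used in (Krasikov 2004).

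Our upper bound borrows three ideas from algebraic algorithms:

- the splitting of exponents into small and large steps (Paterson and Stockmeyer 1973);
- polynomial evaluation from tables modulo small primes (Kedlaya and Umans 2011), and its refinement by prime powers and Taylor expansions (Bhargava et al. 2022);
- Chinese remaindering in which the correction term is found by rounding (see Bernstein and Sorenson 2007).

The main additional difficulty is that all correction terms must be enforced within the same small budget of variables.

## Quadratizations of symmetric functions of degree d

This section gives an $x$-symmetric quadratization with $O(d\log^2 n)$ auxiliary variables. We describe it through constraints, which are then turned into penalties.

**Definition 3.** A *system* is a finite set of constraints on binary variables $(x,y)$. Each constraint is either an equation $\lambda(x,y)=0$, with $\lambda$ affine with integer coefficients, or a product constraint $y_i=y_jy_k$. A *register* of length $\nu$ is a linear form $U=\sum_{i=0}^{\nu-1}2^iu_i$ in $\nu$ auxiliary variables.

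**Lemma 1.** *Suppose that a system has a solution $(x,y)$ for every $x$, and that a quadratic polynomial $q(x,y)$ equals $f(x)$ at every solution. Then $f$ has a quadratization with auxiliary variables $y$. It is $x$-symmetric if $q$ and the system involve $x$ only through $X$.*

*Proof.* Let $\Pi$ be the sum of $\lambda^2$ over the equations and of Rosenberg's penalty $y_jy_k-2y_iy_j-2y_iy_k+3y_i$ over the product constraints. Then $\Pi$ is quadratic, vanishes on the solutions, and is at least $1$ elsewhere. Take $g=q+M\Pi$, where $M\ge\max_{x,y}|f(x)-q(x,y)|$. □

We use Chebyshev's estimates (Hardy and Wright 1979, Chapter 22) in the following form. There are $O(t/\log t)$ primes up to $t$. Also, there is a positive integer $C_0$ such that, for every integer $k\ge1$, the product of the primes up to $C_0k$ is at least $2^k$.

**Lemma 2.** *Let $U,V,W$ be registers of length at most $\nu$, where $\nu\ge2$. There is a system with $O(\nu\log\nu)$ additional variables such that an assignment of $U,V,W$ extends to a solution if and only if $W=UV$.*

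*Proof.* Since $|UV-W|<2^{2\nu}$, it suffices to impose $UV\equiv W\pmod p$ for each of the $O(\nu/\log\nu)$ primes $p\le 2C_0\nu$.

Fix such a prime. Replace each coefficient $2^i$ of $U,V,W$ by its remainder modulo $p$. This gives linear forms $U^{(p)},V^{(p)},W^{(p)}$ that are congruent to $U,V,W$ and have values between $0$ and $2C_0\nu^2$.

Introduce registers $U',V'$ of length $O(\log\nu)$, with equations $U'=U^{(p)}$ and $V'=V^{(p)}$. For each bit of $U'$ and each bit of $V'$, introduce a variable constrained to equal their product. Then $U'V'$ equals a linear form $Z$ in these variables. Finally, impose $Z-W^{(p)}=p(K-K')$, with two more registers of length $O(\log \nu)$.

These constraints can be satisfied exactly when the congruence holds. They use $O(\log^2\nu)$ variables for each prime. □

Storing all of $X,X^2,\dots,X^d$ in registers would take on the order of $d^2\log n$ variables. We store only the first $O(\sqrt d)$ powers, and recover the others from the residues of $X$ modulo small primes.

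Let $1\le d\le n$, and set
$$J=\lceil\sqrt{d+1}\,\rceil,\qquad L=\lceil\log(2n)\rceil,\qquad Q=C_0JL,\qquad P=\prod_{p\le Q}p^J,$$
where $p$ always ranges over primes. Then $P\ge 2^{J^2L}\ge(2n)^{J^2}$.

For a polynomial $u(t)$ and an integer $a\geq 0$, let $E_au=t^au^{(a)}(t)/a!$. The operator $E_a$ is linear, and $E_at^i=\binom ia t^i$. In particular, it maps $\mathbb Z[t]$ into itself. Define
$$h(t)=\sum_{k=0}^{J-1}t^{kJ},\qquad h_a(t)=E_ah(t)=\sum_{k=0}^{J-1}\binom{kJ}{a}t^{kJ}\qquad(0\le a<J).$$
For $0\le X\le n$ we have
$$0\le h_a(X)\le J(2n)^{J(J-1)}\le P/2. \tag{2}$$

**Lemma 3.** *Every real polynomial $r$ of degree at most $d$ can be written, with real coefficients $c_{ab}$, as*
$$r(t)=\sum_{a=0}^{J-1}\sum_{b=0}^{J-1}c_{ab}\,t^b\,h_a(t). \tag{3}$$

*Proof.* The polynomials $\binom ta$, $0\le a<J$, form a basis of the polynomials of degree less than $J$. Evaluating them at the $J$ distinct points $kJ$ therefore gives a nonsingular matrix. Hence each $t^{kJ}$ with $0\le k<J$ is a linear combination of the $h_a$. Since $d<J^2$, every exponent up to $d$ has the form $kJ+b$ with $0\le k,b<J$. □

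We use the $h_a$ instead of the powers $t^{kJ}$ because all of them come from the single polynomial $h$. As a result, the numbers $\theta_{p,\rho,i}$ in the next lemma do not depend on $a$.

**Lemma 4.** *There are numbers $\theta_{p,\rho,i}\in[0,1)$, for $p\le Q$, $0\le\rho<p$ and $0\le i<2J$, with the following property. For an integer $X$, let $\theta_i(X)=\sum_{p\le Q}\theta_{p,\,X\bmod p,\,i}$. Then, for $0\le a<J$,*
$$\kappa_a(X)=\sum_{i=0}^{2J-1}\binom ia\theta_i(X)X^i-\frac{h_a(X)}{P} \tag{4}$$
*is an integer.*

*Proof.* The integers $P/p^J$ have greatest common divisor $1$. So there are integers $u_p$ with $\sum_{p\le Q}u_p/p^J=1/P$.

Fix $p$ and $\rho$. Expand $h(t)=\sum_i\beta_i(t-\rho)^i$, where the $\beta_i$ are integers, and let $T(t)=\sum_{i<2J}\beta_i(t-\rho)^i$. Define $\theta_{p,\rho,i}$ to be the fractional part of the coefficient of $t^i$ in $u_pT(t)/p^J$.

Suppose that $X\equiv\rho\pmod p$ and $a<J$. Then
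$$h_a(X)-(E_aT)(X)=\sum_{i\ge2J}\beta_i\binom iaX^a(X-\rho)^{i-a}$$
is divisible by $p^J$, because $i-a>J$ in every term. Moreover, $u_pT/p^J$ differs from $\sum_i\theta_{p,\rho,i}t^i$ by an element of $\mathbb Z[t]$. Applying $E_a$ and evaluating at $X$, we obtain
$$\frac{u_ph_a(X)}{p^J}\equiv\sum_{i=0}^{2J-1}\binom ia\theta_{p,\rho,i}X^i\pmod 1.$$
Summing over $p$, with $\rho=X\bmod p$, proves the lemma. □

We next show that $\kappa_a(X)$ can be computed from short approximations of the $\theta_{p,\rho,i}$. Let
$$B=2JL+\lceil\log Q\rceil+2,\qquad \Theta_i(X)=\sum_{p\le Q}\big\lceil2^B\theta_{p,\,X\bmod p,\,i}\big\rceil .$$
Then $0\le2^{-B}\Theta_i(X)-\theta_i(X)\le 2^{-B}Q$. For $0\le X\le n$ we also have
$$\sum_{i<2J}\binom iaX^i\le\sum_{i<2J}(2n)^i\le2^{2JL}.$$
Together with (2) and (4), these inequalities give
$$0\le2^{-B}\sum_{i<2J}\binom ia\Theta_i(X)X^i-\kappa_a(X)\le\frac12+2^{-B}Q\,2^{2JL}\le\frac34 .$$
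Since $\kappa_a(X)$ is an integer, it follows that
$$\kappa_a(X)=\Big\lfloor2^{-B}\sum_{i<2J}\binom ia\Theta_i(X)X^i\Big\rfloor. \tag{5}$$

Now consider the following system. Products of registers are imposed by Lemma 2. The registers $Z_p$ have length $L$, the registers $R_a$ have length $B$, and all other registers have length $2B$.

1. For each prime $p\le Q$, take variables $y_{p,0},\dots,y_{p,p-1}$ and a register $Z_p$, with
$$\sum_\rho y_{p,\rho}=1,\qquad X=\sum_\rho\rho\,y_{p,\rho}+pZ_p .$$
2. Take registers $W_0,\dots,W_{3J-2}$, with $W_0=1$, $W_1=X$, and $W_{j+1}=W_1W_j$ for $1\le j\le3J-3$.
3. For $0\le i<2J$, take registers $V_i,U_i$, with
$$V_i=\sum_{p,\rho}\lceil2^B\theta_{p,\rho,i}\rceil\,y_{p,\rho},\qquad U_i=V_iW_i .$$
4. For $0\le a<J$, take registers $K_a,R_a$, with
$$\sum_{i<2J}\binom iaU_i=2^BK_a+R_a .$$

The system does not depend on $r$. With the coefficients $c_{ab}$ of (3), define
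$$q=P\sum_{a,b=0}^{J-1}c_{ab}\Bigg(\sum_{i=0}^{2J-1}\binom ia\Big(\sum_{p,\rho}\theta_{p,\rho,i}\,y_{p,\rho}\Big)W_{i+b}-K_aW_b\Bigg). \tag{6}$$
Registers are linear forms, so $q$ is quadratic.

**Theorem 1.** *For $n\ge2$ and $1\le d\le n$, every symmetric function of $n$ variables and of degree at most $d$ has an $x$-symmetric quadratization with $O(d\log^2n)$ auxiliary variables.*

*Proof.* Fix $x$. In any solution, the first group of constraints forces $y_{p,\rho}=1$ exactly when $\rho=X\bmod p$. The second and third groups force
$$W_j=X^j,\qquad V_i=\Theta_i(X),\qquad U_i=\Theta_i(X)X^i .$$
Since $0\le R_a<2^B$, the fourth group and (5) force $K_a=\kappa_a(X)$.

Conversely, these values fit in their registers. They are nonnegative integers, and
$$Z_p\le n<2^L,\qquad W_j\le2^{3JL}<2^{2B},\qquad V_i,U_i\le Q\,2^{B+2JL}<2^{2B},\qquad K_a\le Q\,2^{2JL}<2^{B}.$$
Hence a solution exists for every $x$.

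At any solution, (6), (4) and (3) give
$$q=P\sum_{a,b}c_{ab}X^b\Big(\sum_i\binom ia\theta_i(X)X^i-\kappa_a(X)\Big)=\sum_{a,b}c_{ab}X^bh_a(X)=r(X).$$
Lemma 1 therefore yields an $x$-symmetric quadratization.

It remains to count the variables. The first group uses at most $Q^2+QL=O(J^2L^2)$. The other groups use $O(J)$ registers and $O(J)$ multiplications, all of length $O(JL)$. By Lemma 2 they need $O(J^2L\log(JL))$ variables. Since $J^2=O(d)$ and $\log(JL)=O(L)$, the total is $O(d\log^2n)$. □

## A lower bound for symmetric functions of degree d

We show that Theorem 1 is optimal up to logarithmic factors for $d\le\sqrt n$. The bound applies to all quadratizations, whether $x$-symmetric or not.

A small quadratization forces a linear relation with small integer coefficients among the values of $r$. For a suitable $r$, this relation must hold for every polynomial of degree at most $d$. The next lemma shows that any such relation has large coefficients.

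**Lemma 5.** *Let $\alpha_0,\dots,\alpha_{N-1}$ be integers, not all zero, such that $\sum_k\alpha_ku(k)=0$ for every polynomial $u$ of degree at most $d$. Then*
$$\sum_k\alpha_k^2\ge\exp\big((d+1)^2/N\big).$$

*Proof.* The hypothesis is invariant under translation. By moving leading zeros to the end, we may assume that $\alpha_0\ne0$. By interpolation, we must have $d+1\le N-1$.

The discrete Chebyshev polynomials (Szegő 1975, Section 2.8) are
$$\psi_j(t)=j!\,\Delta^j\Big[\binom tj\binom{t-N}j\Big]\qquad(0\le j<N),$$
where $\Delta$ is the forward difference operator. The polynomial $\psi_j$ has degree $j$. These polynomials are orthogonal on $\{0,\dots,N-1\}$, and
$$\sum_{k=0}^{N-1}\psi_j(k)^2=\frac{N}{2j+1}\prod_{i=1}^j(N^2-i^2),\qquad\psi_j(0)=(-1)^j\prod_{i=1}^j(N-i).$$
Let $\varphi_j$ be $\psi_j$ scaled to unit norm, and put $\sigma_j=\prod_{i=1}^j\frac{N-i}{N+i-1}$. Then $\sigma_N=0$ and
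$$\varphi_j(0)^2=\frac{2j+1}{N}\prod_{i=1}^j\frac{N-i}{N+i}=\sigma_j-\sigma_{j+1}.$$

The vector $\alpha$ is orthogonal to $\varphi_0,\dots,\varphi_d$, so it is a linear combination of $\varphi_{d+1},\dots,\varphi_{N-1}$. By the Cauchy–Schwarz inequality,
$$1\le\alpha_0^2\le\|\alpha\|_2^2\sum_{j=d+1}^{N-1}\varphi_j(0)^2=\|\alpha\|_2^2\,\sigma_{d+1}.$$
Finally, with $z=(2i-1)/(2N-1)$,
$$\frac{N-i}{N+i-1}=\frac{1-z}{1+z}\le e^{-2z}\le e^{-(2i-1)/N}.$$
Multiplying over $i=1,\dots,d+1$ gives $\sigma_{d+1}\le\exp(-(d+1)^2/N)$. □

**Theorem 2.** *Let $1\le d\le n$, and let $\tau$ be a transcendental real number. If $(X-\tau)^d$ has a quadratization with $m$ auxiliary variables, then every integer $N$ with $2\le N\le n+1$ satisfies*
$$\big(m+\lceil\log N\rceil+1\big)^2\ge2N\Big(1-\frac{2N\ln N}{(d+1)^2}\Big). \tag{7}$$

*Proof.* We first identify variables, as in (Anthony et al. 2016, Lemma 5.1). Let $\ell=\lceil\log N\rceil$. Split $N-1$ of the variables $x_i$ into $\ell$ groups: one of size $2^i$ for each $0\le i\le\ell-2$, and one of size $N-2^{\ell-1}$. Give all variables in a group a common value, and set the remaining $x_i$ to zero. Every weight $k\in\{0,\dots,N-1\}$ is still attainable.

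The quadratization becomes a multilinear quadratic polynomial in $\mu=m+\ell\ge1$ binary variables. There are
$$D=1+\mu+\binom\mu2\le\frac{(\mu+1)^2}2$$
possible monomials. It therefore suffices to prove that
$$N-D\le\frac{2N^2\ln N}{(d+1)^2}. \tag{8}$$
We may assume that $D<N$.

For each $k$, choose an input of weight $k$ and a minimizing assignment of the auxiliary variables. Let $v_k\in\{0,1\}^D$ list the values of the monomials at this point. If $\gamma\in\mathbb R^D$ is the coefficient vector of the quadratic polynomial, then
$$\gamma\cdot v_k=(k-\tau)^d\qquad(0\le k<N). \tag{9}$$

We now apply the pigeonhole argument of Siegel's lemma. Put $H=\lfloor N^{D/(N-D)}\rfloor$. As $\beta$ ranges over $\{0,\dots,H\}^N$, the sum $\sum_k\beta_kv_k$ takes at most
$$(NH+1)^D\le N^D(H+1)^D<(H+1)^N$$
values. Two of these sums coincide. Hence there is a nonzero integer vector $\alpha$ with
$$\sum_k\alpha_kv_k=0,\qquad|\alpha_k|\le N^{D/(N-D)} .$$

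By (9), $\tau$ is a root of the integer polynomial
$$A(t)=\sum_k\alpha_k(k-t)^d=\sum_{j=0}^d\binom dj(-t)^{d-j}\sum_k\alpha_kk^j .$$
Since $\tau$ is transcendental, $A$ is the zero polynomial. Thus $\sum_k\alpha_kk^j=0$ for $j=0,\dots,d$, and Lemma 5 gives
$$\frac{(d+1)^2}{N}\le\ln\sum_k\alpha_k^2\le\Big(1+\frac{2D}{N-D}\Big)\ln N\le\frac{2N\ln N}{N-D}.$$
This is (8). □

**Corollary 1.** *For $3\le d\le n$ and transcendental real $\tau$, the number $m$ of auxiliary variables in any quadratization of $(X-\tau)^d$ satisfies*
$$m=\Omega\Big(\min\Big\{\frac d{\sqrt{\log d}},\sqrt n\Big\}\Big)\qquad\text{and}\qquad m\ge\sqrt{2n}-O\Big(\frac{n^{3/2}\log n}{d^2}+\log n\Big).$$

*Proof.* The function has degree exactly $d\ge3$, so $m\ge1$. It therefore suffices to prove the first bound for large $d$. Take
$$N=\min\{n+1,\lfloor d^2/(8\ln d)\rfloor\},$$
which tends to infinity with $d$. Since $\ln N\le2\ln d$, the last factor in (7) is at least $1/2$. Hence $m\ge\sqrt N-\log N-2$, which proves the first bound.

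For the second bound, take $N=n+1$ and put $\varepsilon=2N\ln N/(d+1)^2$. We claim that
$$m\ge(1-\varepsilon)\sqrt{2N}-\lceil\log N\rceil-1 .$$
If $\varepsilon\le1$, this follows from (7) and $\sqrt{1-\varepsilon}\ge1-\varepsilon$. If $\varepsilon>1$, it is trivial. □

**Remark 1.** Theorem 2 and Corollary 1 also hold for every integer $\tau>(n+1)^{2d+2}$.

Indeed, suppose that (8) fails, and construct $\alpha$ as above. Then $|\alpha_k|\le N^{d+1}$. For $N\le d+1$, this follows from $D/(N-D)<N$. For $N>d+1$, the failure of (8) gives
$$N^{D/(N-D)}\le e^{(d+1)^2/(2N)}\le e^{(d+1)/2}\le N^{d+1}.$$
So every coefficient of $A$ has absolute value at most $\sum_k|\alpha_k|(k+1)^d\le N^{2d+2}<\tau$. A nonzero integer root of a nonzero integer polynomial divides its lowest nonzero coefficient. Hence $A=0$, and the rest of the proof yields (8), a contradiction.

The lower bounds thus hold for explicit integer-valued functions whose values have $O(d^2\log n)$ bits.

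## A tight bound for arbitrary symmetric functions

The construction of Boros, Crama, and Rodríguez-Heck (2018) stores the values of $r$ in a square table, with one variable for each row and each column. We replace the square by a triangle, so that almost every pair of auxiliary variables carries a value.

Let $r:\{0,\dots,n\}\to\mathbb R$ be arbitrary. Let $N$ be the least integer with $\binom N2\ge n+1$, so that $N\le\sqrt{2n}+2$. Every nonnegative integer has a unique representation $\binom j2+i$ with $0\le i<j$. For integers up to $n$, this representation has $j<N$.

Take variables $y_0,\dots,y_{N-1}$ and registers $U,V,G,U',V'$, each of length $\lceil2\log N\rceil$. Impose
$$V=U+1+G,\qquad U'=U\cdot U,\qquad V'=V\cdot V,\qquad 2X=V'-V+2U, \tag{10}$$
$$\sum_ky_k=2,\qquad\sum_kk\,y_k=U+V,\qquad\sum_kk^2y_k=U'+V'. \tag{11}$$
Define
$$q=\sum_{\substack{0\le i<j<N\\ \binom j2+i\le n}}r\Big(\binom j2+i\Big)\,y_iy_j .$$

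**Theorem 3.** *Every symmetric function of $n\ge3$ variables has an $x$-symmetric quadratization with at most $\sqrt{2n}+O(\log n\log\log n)$ auxiliary variables.*

*Proof.* Write $X=\binom j2+i$ with $0\le i<j<N$. The constraints (10) force $U=i$ and $V=j$. A pair of numbers is determined by its sum and its sum of squares. Hence (11) forces $y_i=y_j=1$, and $y_k=0$ for all other $k$.

These values satisfy the constraints and fit in the registers, and they give $q=r(X)$. By Lemma 2, the registers and the two multiplications use $O(\log n\log\log n)$ variables. The result follows from Lemma 1. □

**Theorem 4.** *For $3\le d\le n$, the bounds (1) hold, and*
$$m(n,d)=\sqrt{2n}+O\Big(\frac{n^{3/2}\log n}{d^2}+\log n\log\log n\Big).$$
*In particular:*

1. *$m(n,\lceil n^\delta\rceil)=n^{\min\{\delta,1/2\}+o(1)}$ for every fixed $0<\delta\le1$;*
2. *$m(n,d)=(1+o(1))\sqrt{2n}$ if $d/\sqrt{n\log n}\to\infty$;*
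3. *$m(n,n)=\sqrt{2n}+O(\log n\log\log n)$.*

*Proof.* The upper bounds follow from Theorems 1 and 3. The lower bounds follow from Corollary 1 with $\tau=\pi$. □

**Remark 2.** The proofs of Theorems 1 and 3 use only that $X$ is an affine function with integer coefficients and with values in $\{0,\dots,n\}$. They therefore apply to $r(\lambda(x))$ for any such function $\lambda$ with values in $\{0,\dots,R\}$, where $R\ge3$. Functions of this form are also considered in (Boros, Crama, and Rodríguez-Heck 2018). They can be quadratized with $\sqrt{2R}+O(\log R\log\log R)$ auxiliary variables, and with $O(d\log^2R)$ if $r$ is a polynomial of degree $d\le R$.

## Conclusion

The bound of about $2\sqrt n$ for symmetric functions can be improved by a factor of $\sqrt2$, and asymptotically by no more. A bound on the degree gives a polynomial saving in the worst case exactly when the degree is polynomially smaller than $\sqrt n$. In that range, the number of auxiliary variables is linear in the degree, up to factors polylogarithmic in $n$.

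The two sides of (1) differ by a factor $O(\log^{5/2}n)$, and we do not know the exact order. The lower bound uses functions with irrational or large integer values, so it does not apply to Boolean-valued functions. The quadratization of Theorem 1 has very large coefficients, and we make no claim about its computational performance. It would be interesting to know how many auxiliary variables are needed when the coefficients must be of a size comparable to the values of the function.
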